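# Network Loading with Nonnegative Flow Costs Has Finite Split Rank on Three Nodes, but Not Always on Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnanti, Mirchandani and Vachani described the convex hulls of two cores of the undirected, single facility network loading problem: one arc with its flow variables, and three nodes with the flows projected out. Both descriptions can be obtained by rounding. We determine how many nodes repeated rounding can handle when the flows are retained and have nonnegative, commodity dependent costs.

On three nodes, finitely many rounds of split cuts always close the integrality gap. We then give a four-node instance with optimal value 23 whose bound after $r$ rounds is at most $23-2\cdot4^{-r}$. Larger cores do not remove this obstacle. For every $q\ge3$, we give an instance on $4q+20$ nodes whose gap survives any finite number of rounds, even when each cut may use the integrality of $q(q-1)/2$ combinations of the design variables.

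**Keywords:** Network design, Convex hull, Split rank, Mixed integer rounding.

## 1. Introduction

This paper concerns the limits of rounding arguments for the *network loading problem* (NLP). The problem is to install facilities of capacity $C$ on the arcs of an undirected network $(N,A)$ so that each commodity $k\in Q$ can send $u_k$ units from $O(k)$ to $D(k)$. We take the network to be complete and allow flow costs.

**Problem P(NLP):**

$$\text{minimize }\sum_{\{i,j\}\in A}\Big(b_{ij}y_{ij}+\sum_{k\in Q}(a^k_{ij}f^k_{ij}+a^k_{ji}f^k_{ji})\Big)$$

subject to:

$$\sum_j f^k_{ij}-\sum_j f^k_{ji}=\begin{cases}u_k&i=O(k)\\-u_k&i=D(k)\\0&\text{otherwise}\end{cases}\qquad i\in N,\ k\in Q\tag{1}$$

$$\sum_{k\in Q}(f^k_{ij}+f^k_{ji})\le Cy_{ij}\qquad\{i,j\}\in A\tag{2}$$

$$f\ge0,\qquad y\ge0\text{ and integer.}\tag{3}$$

The costs are rational and nonnegative. All our results hold with or without the bounds $f^k_{ij}\le u_k$.

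Magnanti, Mirchandani and Vachani (1990) convexified two cores of this model. Their arc residual capacity inequalities, which are mixed integer rounding cuts, complete the description of a single arc. Their cutset and three-partition inequalities, which have Chvátal-Gomory rank at most two, describe three nodes in the space of the $y$ variables.

Later work gave three-node descriptions in the design variables for other capacity models (Bienstock and Günlük, 1996; Bienstock et al., 1998). It also treated the design variables of larger networks (Avella, Mattia and Sassano, 2007; Agarwal, 2009) and the flow of one commodity across a cut (Atamtürk, 2002). The survey of Atamtürk and Günlük (2017) shows how much of this theory follows from mixed integer rounding.

It is natural to ask whether enough rounding always suffices. It does when flow costs are zero, because the problem then projects to a pure integer program (Schrijver, 1980). It also does when the design variables are binary (Balas, 1979). Neither argument covers general integer variables together with flow costs. We prove the following.

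1. On four nodes, rounding can fail to terminate. The example has four commodities and $C=3$ (Theorem 3.2).
2. On three nodes it always terminates, for any capacity, demands and number of commodities (Theorem 4.1). The example therefore has the fewest possible nodes.
3. On $n$ nodes, finite termination can require cuts that use the integrality of $\Omega(n^2)$ combinations of the design variables at once (Theorem 3.3). This order is best possible, and it rules out cores with up to about $n/4$ nodes.

Cook, Kannan and Schrijver (1990) found the first mixed integer set of infinite split rank. Li and Richard (2008), Dash and Günlük (2013), and Dash, Günlük and Morán (2020) extended their example to stronger cuts. Our lower bounds use the inductive idea of these papers; the new step is to produce the obstruction from constraints (1)–(3).

Dey and Louveaux (2011), Basu, Cornuéjols and Margot (2012), and Del Pia (2012) gave geometric criteria for finite rank. See also Bhardwaj and Narayanan (2026) on split cuts in fixed dimension. Three integer variables do not guarantee finite rank in general, and our three-node proof consists of verifying Del Pia's criterion. We know of no earlier result that decides these questions for the NLP.

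Section 2 defines the closures and collects our tools. Section 3 presents the examples, and Section 4 treats three nodes. Section 5 states what remains open.

## 2. Description and Formulation of the Closures

Let $P$ be the linear programming relaxation of P(NLP). The *split closure* of a convex set $S\subseteq P$ is the intersection, over integer vectors $\nu$ and integers $\nu_0$, of the sets

$$\operatorname{conv}\{(y,f)\in S:\ \nu\cdot y\le\nu_0\text{ or }\nu\cdot y\ge\nu_0+1\}.$$

Split cuts and mixed integer rounding cuts give the same closure (Nemhauser and Wolsey, 1990). The *split rank* of an instance is the number of times we must take this closure before the linear programming bound equals the optimal value.

Following Dash, Günlük and Morán (2020), we also use the *lattice closure*

$$\mathcal L_p(S)=\bigcap_{\nu^1,\dots,\nu^p\in\mathbb Z^A}\operatorname{conv}\{(y,f)\in S:\ \nu^1\cdot y,\dots,\nu^p\cdot y\in\mathbb Z\}.$$

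For $p\ge1$ it is contained in the split closure. Aggregating the network to $q$ nodes leaves $q(q-1)/2$ integer sums of design variables. With this value of $p$, the set $\mathcal L_p(P)$ therefore satisfies every valid inequality of every $q$-node core, including those with flow variables. With $p=|A|$ it is the convex hull.

The next result is a form of the argument of Cook, Kannan and Schrijver.

**Proposition 2.1.** *Let $x^1,\dots,x^m$ be feasible solutions of P(NLP) of cost $\gamma$. Let $x^0\in P$ have cost $\gamma-\Delta$, and let its $y$-part be the average of theirs. Suppose that $\delta>0$ and that, for all integer vectors $\nu^1,\dots,\nu^p$, some convex combination of $x^0,\dots,x^m$ with weight at least $\delta$ on $x^0$ makes every $\nu^l\cdot y$ an integer. Then, for every $r$, a point of cost $\gamma-\Delta(\delta/m)^r$ survives $r$ rounds of $\mathcal L_p$.*

**Proof.** See Appendix A.

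Call a polyhedron *thin* if its relative interior lies in a strip $\{y:\nu_0<\nu\cdot y<\nu_0+1\}$ with $\nu$ and $\nu_0$ integer. A *doubled triangle* has integer vertices $a$, $a+2v$, $a+2w$, where $v,w$ form a lattice basis for its plane. We use three published results.

**(A)** (Del Pia, 2012; see Conforti et al., 2015, Section 7.) Consider a rational mixed integer program with integer variables $y$ and minimum $\gamma$. Let $\varphi(y)$ be the least cost in its relaxation for fixed real $y$. Let $Y$ be the set of integer $y$ with $\varphi(y)=\gamma$. The split rank is finite if every face of $\operatorname{conv}(Y)$ that meets $\{\varphi<\gamma\}$ is thin.

**(B)** (See Rabinowitz, 1989.) An integral polyhedron of dimension at most two with no integer point in its relative interior is thin or is a doubled triangle. The unbounded case follows by projecting along a rational recession direction.

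**(C)** (Howe's theorem; see Scarf, 1985.) A three-dimensional integral polytope in $\mathbb R^3$ whose only integer points are its vertices is thin.

## 3. The Four-node Problem and Larger Networks

Let $N=\{1,2,3,4\}$ and $C=3$. A facility costs 3 on the arcs $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and nothing on the others. Table I gives each commodity two routes, which together form a cycle. The first route has no flow cost. The second has the listed unit cost, placed on one of its arcs. Every arc off the cycle costs that commodity 3 per unit.

**Table I. The commodities**

| $k$ | $u_k$ | First route | Second route | Cost of second route |
|---|---|---|---|---|
| 1 | 4 | 1-2-3-4 | 1-4 | 3 |
| 2 | 3 | 2-1-3 | 2-4-3 | 1 |
| 3 | 4 | 1-3-2 | 1-2 | 1 |
| 4 | 2 | 3-4 | 3-2-4 | 1 |

### Validity

**Proposition 3.1.** *Every feasible solution satisfies*

$$3(y_{12}+y_{23}+y_{34})+a\cdot f\ge23.\tag{4}$$

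**Proof.** An integer $y$ satisfies one of the three conditions in Table II, since otherwise $y_{23}\le y_{12}\le y_{34}\le y_{23}-1$.

**Table II. Three lower bounds**

| Condition | Prices $(w_{12},w_{23},w_{34})$ | $\kappa$ | Shortest path lengths, $k=1,\dots,4$ |
|---|---|---|---|
| $y_{23}\ge y_{12}+1$ | (2, 0, 1) | 3 | 3, 2, 0, 1 |
| $y_{34}\ge y_{23}$ | (1, 2, 0) | 0 | 3, 1, 2, 0 |
| $y_{12}\ge y_{34}+1$ | (0, 1, 2) | 3 | 3, 0, 1, 2 |

In each row, the condition implies that the facility cost is at least $\kappa+3\,w\cdot y$. By (2), $3\,w\cdot y$ is at least the cost of the arc loads at the prices $w$.

Add these prices to the flow costs. The last column gives the length of the shorter listed route, and every other path has length at least 3. Weighting these lengths by the demands and adding $\kappa$ gives 23 in every row. ⊗

**Theorem 3.2.** *The instance has optimal value 23. After $r$ rounds of split cuts its bound is at most $23-2\cdot4^{-r}$. In particular, its split rank is infinite.*

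**Proof.** Load five facilities on each arc of zero cost. Send $g_k$ units of commodity $k$ on its second route and the rest on its first. Table III defines four points of $P$, each of which fills the three remaining arcs exactly.

**Table III. Four points of the relaxation**

| Point | $(g_1,g_2,g_3,g_4)$ | $(y_{12},y_{23},y_{34})$ | Cost |
|---|---|---|---|
| $x^1$ | (0, 0, 2, 0) | (3, 2, 2) | 23 |
| $x^2$ | (4, 0, 0, 2) | (1, 2, 0) | 23 |
| $x^3$ | (2, 2, 0, 0) | (1, 2, 2) | 23 |
| $x^0$ | (2, 0, 0, 0) | (5/3, 2, 4/3) | 21 |

The first three points are optimal by Proposition 3.1, and the $y$-part of $x^0$ is their average. The points $\frac34x^0+\frac14x^j$, $j=1,2,3$, have design values

$$(2,2,\tfrac32),\qquad(\tfrac32,2,1),\qquad(\tfrac32,2,\tfrac32).$$

For an integer vector $\nu$, the product $\nu\cdot y$ is an integer at the first point if $\nu_{34}$ is even, at the second if $\nu_{12}$ is even, and at the third if both are odd. Apply Proposition 2.1 with $p=1$, $m=3$, $\delta=3/4$ and $\Delta=2$. ⊗

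### Underlying Geometry

The $y$-parts of $x^1,x^2,x^3$ form a doubled triangle, and $x^0$ is a cheaper point over its center. This is the configuration of Cook, Kannan and Schrijver. Commodity 1 raises all three priced loads together, and the other commodities pass load cyclically among the priced arcs.

Every split leaves some interior point of the triangle untouched, whereas the three-term disjunction of Table II removes the whole interior. Inequalities in $y$ alone cannot help, because the center is an average of feasible designs.

### Larger Cores

**Theorem 3.3.** *Let $q\ge3$ and $p=q(q-1)/2$. There is an instance with $4q+20$ nodes, $C=2$ and nonnegative integer costs whose integrality gap remains positive after any finite number of rounds of $\mathcal L_p$.*

**Proof.**

*The network.* Number the edges of the complete graph $K_q$ by $1,\dots,p$. Take four disjoint copies of $K_q$, two *positive* and two *negative*. Each index $i\ge1$ now has two positive and two negative arcs. Give index 0 six further node-disjoint arcs, three of each sign.

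These are the *priced* arcs. A facility costs 2 on them and nothing elsewhere. Add an origin, a destination and six connector nodes, for a total of $4q+20$ nodes.

Let $\varepsilon_0,\dots,\varepsilon_p$ be the unit vectors of $\mathbb R^{p+1}$. Identify sets of priced arcs with their incidence vectors. Define a linear map $\Psi$ by

$$\Psi(e)=\pm\tfrac12(\varepsilon_i-\varepsilon_0)\ \text{ if $e$ has index }i\ge1,\qquad \Psi(e)=\pm\varepsilon_0\ \text{ if $e$ has index }0,$$

using the sign of $e$. For integer $y$, the vector $z(y)=\Psi(2y)-\varepsilon_0$ is integer and has an odd coordinate sum. Hence

$$\|z(y)\|_\infty\ge1.\tag{5}$$

Let $Z=\{\pm\varepsilon_0\pm\varepsilon_i\pm\varepsilon_j:1\le i<j\le p\}$, and write $\sigma(z)$ for the coordinate sum of $z$. For $z\in Z$, let $S_z$ consist of

- the two arcs of index $i$ and sign $z_i$, for each of the two indices $i\ge1$ with $z_i\ne0$, and
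- $|\sigma(z)|$ arcs of index 0 with the sign of $\sigma(z)$.

Then $\Psi(S_z)=z$, and $S_z$ is a union of node-disjoint paths with at most seven arcs in all.

*The commodities.* Every commodity joins the origin to the destination. Each has a set $S$ of priced arcs and a *route*, which is a simple path whose priced arcs are exactly $S$. The connector nodes supply these routes. The arcs of the route have zero flow cost. The arc from the origin to the destination is the *bypass*, and all remaining arcs cost 7.

- For each $z\in Z$, one commodity has $S=S_z$, demand 1 and bypass cost $|S_z|-1$.
- For each *pair*, consisting of a positive and a negative arc of the same index, one commodity has that pair as $S$, a large demand, and bypass cost 2.
- One special commodity has $S=\{e^*\}$, where $e^*$ is a positive arc of index 0. It has demand 1 and bypass cost 7.

*The lower bound.* Define the length of a path as its flow cost plus its number of priced arcs. The *base path* of the special commodity is its route, and that of any other commodity is the bypass. Let $\gamma_0$ be the demand-weighted length of the base paths.

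In a feasible solution, delete flow cycles and decompose the flows into paths. The cost is then $\gamma_0$, plus the unused capacity on priced arcs, plus the flow-weighted excess length of the paths over their base paths.

The vector $z(y)$ is a sum of corresponding terms. A unit of unused capacity on $e$ contributes $\Psi(e)$, which has maximum norm at most 1. A unit of path flow contributes $\Psi(\text{path})-\Psi(\text{base path})$, whose maximum norm is at most the excess length:

- On the route of $S_z$, both quantities equal 1.
- On a base path or the route of a pair, both equal 0.
- Any other path uses an arc of cost 7. Its excess is at least one more than its number of priced arcs.

By (5), the cost is at least $\gamma_0+1$.

*The surviving point.* Define a linear map $\Lambda$ by placing $z_i$ on a fixed positive arc of each index $i\ge1$, and $\sigma(z)/2$ on $e^*$. Let $W$ be the sum of all pairs, and put

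$$y(z)=\tfrac12e^*+BW+\Lambda(z)$$

for a large integer $B$. Give the unpriced arcs a fixed large integer value. Then $y(z)$ is integer whenever $z$ is integer with odd sum.

The pairs span the vectors whose signed sum over the arcs of each index is zero. For $z\in Z$, the vector $2\Lambda(z)-S_z$ has this property. So, for large $B$, the vector $2y(z)-e^*-S_z$ is a nonnegative combination of pairs.

Send these amounts on the routes of the pair commodities, whose demands we choose large enough. Send commodity $z$ and the special commodity on their routes, and everything else on the bypass. This gives a feasible solution $x^z$ with design $y(z)$ and cost $\gamma_0+1$. In the same way, $y(0)$ supports a point $x^0\in P$ of cost $\gamma_0$. Since $Z=-Z$, the design $y(0)$ is the average of the designs $y(z)$.

Now take integer vectors $\nu^1,\dots,\nu^p$. Some nonzero $w\in\mathbb R^{p+1}$ satisfies $\nu^l\cdot\Lambda(w)=0$ for all $l$. Scale it so that $\|w\|_\infty=1$ and $w_i=-1$ for some $i$. Put

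$$z^*=\varepsilon_i+\frac{w}{p+1}=\frac{p}{p+1}\Big(\varepsilon_i+\frac{w+\varepsilon_i}{p}\Big).$$

Each $\nu^l\cdot y(z^*)=\nu^l\cdot y(\varepsilon_i)$ is an integer. The vector in parentheses is a convex combination of the vectors $\varepsilon_i\pm\varepsilon_j$, $j\ne i$, and each of these is a midpoint of two members of $Z$. Proposition 2.1 applies with $\delta=1/(p+1)$. ⊗

## 4. The Three-node Network Loading Problem

**Theorem 4.1.** *Every three-node instance of P(NLP) with nonnegative rational costs has finite split rank. For the path formulation, in which each commodity is divided between its two simple paths, finitely many rounds of split cuts give the entire convex hull.*

### Reformulation

With nonnegative costs, flow cycles can be deleted, so $\varphi$ is the same as in the path formulation. We allow arbitrary path costs and $b\ge0$. This covers every valid inequality of the path formulation. Its convex hull is a polyhedron, so both assertions follow once we verify (A).

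Number the arcs 1, 2, 3 and measure flow in units of $C$. Let $t_i$ be the total demand between the ends of arc $i$ that is diverted over the other two arcs. Diversion changes the loads in the directions

$$r_1=(-1,1,1),\qquad r_2=(1,-1,1),\qquad r_3=(1,1,-1).$$

These vectors are independent, so after translating $t$ the load vector is $L(t)=\sum_it_ir_i$. Let $s$ be the unused capacity. Then

$$\varphi(y)=\min\Big\{\sum_ih_i(t_i)+\sum_ib_is_i:\ y=L(t)+s,\ s\ge0\Big\},\tag{6}$$

where each $h_i$ is convex and piecewise linear on a compact interval and infinite outside it. The equations in (6) can also be written as

$$y_j+y_k=2t_i+s_j+s_k,\qquad\{i,j,k\}=\{1,2,3\}.\tag{7}$$

An *optimal solution* is a point $(y,t,s)$ with $y$ integer and cost $\gamma$. We assume that $\varphi<\gamma$ somewhere, since otherwise the rank is zero. The unit vectors are denoted by $e_i$.

Call the problem *flat* if some $b_i=0$, or if some $h_i$ is finite and constant on an interval of length one. The flat case will reduce to the following planar statement.

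**Proposition 4.2.** *Let $d_1,\dots,d_4$ be $(1,0),(0,1),(1,1),(1,-1)$. Let $g_1,\dots,g_4$ be polyhedral convex functions that are bounded below, and put $\psi(y)=\min\{\sum_jg_j(x_j):\sum_jx_jd_j=y\}$. Suppose that $\psi\ge\gamma$ on $\mathbb Z^2$, with equality at the vertices of a doubled triangle. Then $\psi=\gamma$ throughout that triangle.*

**Proof.** See Appendix A.

### Problems That Are Not Flat

If the problem is not flat, then $Y$ is finite. Optimal solutions also have two useful properties.

**Property 1.** *Every $s_i$ is less than 1.* Otherwise we could remove a facility of positive cost. ♦

**Property 2.** *Two optimal solutions have $|t_i-t_i'|\le1$, strictly if $h_i$ is affine between $t_i$ and $t_i'$.* Changing $t_i$ by $\pm1$ and $y$ by $\pm r_i$ preserves feasibility. Hence $h_i(t_i)\le h_i(t_i\pm1)$, and likewise at $t'_i$. If the property failed, convexity would make $h_i$ constant between the two values. ♦

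Fix $\bar y\in Y$. Linear programming duality for (6) gives a vector $\pi\le b$ such that the cost of every $(y,t,s)$ exceeds $\gamma$ by

$$R=\pi\cdot(y-\bar y)+\sum_iH_i(t_i)+\sum_i(b_i-\pi_i)s_i.\tag{8}$$

Here $H_i\ge0$ differs from $h_i$ by an affine function. We have $R\ge0$ whenever $y$ is integer. Also $\pi\ne0$, because $\varphi<\gamma$ somewhere.

A *triple* consists of points $\bar y-v,\bar y,\bar y+v\in Y$ with $v\ne0$.

**Proposition 4.3.** *If the problem is not flat and $Y$ has no triple, then every point of $Y$ is a vertex of $\operatorname{conv}(Y)$.*

**Proof.** Suppose that $\bar y\in Y$ is not a vertex. By (8), the plane $\pi\cdot(y-\bar y)=0$ defines a face $F$ of $\operatorname{conv}(Y)$. All integer points of $F$ belong to $Y$. No two are congruent modulo 2, so there are at most four, and none lies inside an edge. Thus $F$ is a triangle whose only other integer point is $\bar y$, and $\bar y$ is its centroid. Since the centroid is integer, two vertices $a,c$ differ by at least 2 in some coordinate.

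Let $X$ be the set of vectors $L(t)+s$ for which the last two sums in (8) vanish. It is a sum of segments and rays parallel to the $r_i$ and $e_i$. It is therefore described by inequalities whose normals are cross products of two of these six vectors. After scaling, these normals have the form $\pm e_i$ or $\pm e_i\pm e_j$.

Round each coordinate of $(a+c)/2$ toward $a$ to obtain $m$, and toward $c$ to obtain $m'$. (This is the directed midpoint operation of Tamura and Tsurumi, 2021.) We claim that $m\in X$. Bounds on one coordinate are clearly preserved. After sign changes, any other inequality reads $y_i+y_j\le\kappa$, and we may round $\kappa$ down to an integer. If both coordinates are rounded up, then $m_i+m_j\le a_i+a_j\le\kappa$. Otherwise $m_i+m_j\le\kappa+\frac12$, which also suffices. Likewise $m'\in X$.

Since $m+m'=a+c$ and $R\ge0$ at both points, both lie in $F$, and hence on the edge $[a,c]$. Neither is an endpoint, a contradiction. ⊗

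**Proposition 4.4.** *Suppose that the problem is not flat and that $Y$ has a triple $\bar y,\bar y\pm v$. After renumbering the arcs, $v=\pm e_3$ or $v=\pm(e_1-e_2)$. In both cases $\bar y\pm(e_1-e_2)\in Y$. Moreover, one of the forms $y_1+y_2$ and $y_3$ takes at most two consecutive values on $Y$.*

**Proof.** Translate so that $\bar y=0$, and take optimal solutions $(\pm v,t^\pm,s^\pm)$. Let $I_i$ be the interval with ends $t_i^+$ and $t_i^-$. Adding (8) for the two solutions shows that

$$\pi\cdot v=0,\qquad H_i=0\text{ on }I_i,\qquad(b_i-\pi_i)s_i^\pm=0.$$

By Property 2, each $I_i$ has length less than 1.

**Step 1. The direction.** By (7) and Property 1, the three sums $v_j+v_k$ lie in $\{0,\pm1\}$. Their total is even, so up to sign and numbering $v=e_3$ or $v=e_1-e_2$.

Suppose that $v=e_3$. Then $\pi_3=0<b_3$, so $s_3^\pm=0$. By (7), the length bounds on $I_1$ and $I_2$ give $s_2^+>s_2^-$ and $s_1^+>s_1^-$. Consider

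$$y=(1,-1,0),\qquad s=(s_1^+,s_2^-,0),\qquad t=\big(t_1^-,\ t_2^+,\ -(s_1^++s_2^-)/2\big).$$

This point satisfies (7), has $t_3\in I_3$, and has $R=\pi_1-\pi_2$. The symmetric point at $(-1,1,0)$ has $R=\pi_2-\pi_1$. Both are therefore optimal.

From now on we take $v=(1,-1,0)$. Equations (7) give

$$2t_1^\pm=\mp1-s_2^\pm-s_3^\pm,\qquad2t_2^\pm=\pm1-s_1^\pm-s_3^\pm,\qquad2t_3^\pm=-s_1^\pm-s_2^\pm.$$

Thus $I_1=[t_1^+,t_1^-]$ and $I_2=[t_2^-,t_2^+]$ both contain $-\frac12$. Their length bounds read

$$s_2^-+s_3^->s_2^++s_3^+,\qquad s_1^++s_3^+>s_1^-+s_3^-.\tag{9}$$

The situation is symmetric under exchanging the indices 1, 2 together with the signs $+,-$.

**Step 2. The multipliers.** Suppose that $\pi_2<b_2$. Then $s_2^\pm=0$, and (9) gives $s_3^->s_3^+$, so $\pi_3=b_3$. Take $y=(0,0,-1)$ and $s=(s_1^-,0,s_3^+)$. Equations (7) give $t_1=t_1^+$, $t_2\in[t_2^-,-\frac12]$ and $t_3=t_3^-$. Then $R=-b_3<0$, which is impossible.

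Hence $\pi_2=b_2$ and, by symmetry, $\pi_1=b_1$. Since $\pi\cdot v=0$, these have a common value $\beta>0$. Put $z=y_1+y_2$ and $\lambda=b_3-\pi_3\ge0$. Then

$$R=\beta z+\pi_3y_3+\lambda s_3+\sum_iH_i(t_i).\tag{10}$$

**Step 3. A bound on $H_3$.** Adding the inequalities (9) gives $s_2^-+s_1^+>0$. By symmetry we may assume that $\tau=t_3^-$ is negative.

Let $\theta=\min\{\tau,-\frac12\}$. Take $y=(-1,0,0)$ and $s=(-1-2\theta,0,s_3^-)$, noting that $0\le s_1\le s_1^-$. Equations (7) give $t_1=-s_3^-/2\in I_1$, $t_2\in[t_2^-,-\frac12]$ and $t_3=\theta$. Hence $H_3(\theta)\ge\beta$. Because $H_3(\tau)=0$, it follows that

$$-\tfrac12<\tau<0,\qquad H_3(-\tfrac12)\ge\beta.$$

Every solution has $t_3\le z/2$. For $z\le-1$, convexity gives $H_3(t_3)\ge\beta(|z|+2\tau)/(1+2\tau)$. Therefore, for integer $y$,

$$E:=\beta z+H_3(t_3)\ge0,\qquad\text{and }E>0\text{ if }z\le-2.\tag{11}$$

**Step 4. A single arc bound.** We claim that for every integer $k$,

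$$\pi_3k+\lambda s_3+\sum_iH_i(t_i)\ge0\quad\text{whenever }L_3(t)+s_3=k,\ s_3\ge0.\tag{12}$$

The minimum of the left side is a convex function of real $k$ that vanishes at 0. It suffices to treat $k=\pm1$ with $\pi_3k<0$. If $k=1$, then $\lambda>0$ and $s_3^\pm=0$. So in both cases $0\le kL_3(t^\pm)<1$.

Write $t'\succeq t$ if $k(t_1'-t_1)$, $k(t_2'-t_2)$ and $k(t_3-t_3')$ are all nonnegative. In that event $\|t'-t\|_1=kL_3(t')-kL_3(t)$. Also $L_2(t^+)\le-1$ and $L_1(t^-)\le-1$. Hence, when $kL_3(t')\le1$,

$$t'\succeq t^+\ \Rightarrow\ L_2(t')\le0,\qquad t'\succeq t^-\ \Rightarrow\ L_1(t')\le0.\tag{13}$$

Let $t^0$ be the greatest point of $I_1\times I_2\times I_3$ in this order. Suppose that $kL_3(t^0)\ge1$. Choose points with $L_3=k$ on the segments $[t^+,t^0]$ and $[t^-,t^0]$. By (13), one has $L_2\le0$ and the other has $L_1\le0$. Between them $L_1+L_2=2t_3\le0$, so some intermediate point has both. That point supports $y=(0,0,k)$ with $R=\pi_3k<0$, which is impossible. Thus $kL_3(t^0)<1$.

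Now take $(t,s_3)$ as in (12), and let $t'$ be the least upper bound of $t$ and $t^0$. If $kL_3(t')>1$, move $t'$ toward $t^0$ until equality holds. Each $t_i'$ lies between $t_i^0$ and $t_i$, so $H_i(t_i')\le H_i(t_i)$. Also $0\le k-L_3(t')\le s_3$. By (13), $t'$ supports $y=(0,0,k)$. Its value of $R$ is nonnegative and at most the left side of (12), which proves the claim.

**Step 5. The two cases.** We show that $R>0$ at all integer solutions outside two consecutive levels.

*Case 1. $\pi_3\ge0$.* If $z\ge1$, then $R>0$ by (10) and (12).

If $z\le-2$, then by (11) it suffices to show that $\pi_3y_3+H_1(t_1)+H_2(t_2)\ge0$. This is clear for $y_3\ge0$. For $y_3\le-1$ we have $t_3<\tau$, and so

$$L_3(t_1,t_2,\tau)<y_3<L_3(t^-).$$

Apply (12) at the point between $t^-$ and $(t_1,t_2,\tau)$ where $L_3=y_3$. There $H_3=0$, while $H_1$ and $H_2$ are no larger than at $t$. Hence $z\in\{-1,0\}$ on $Y$.

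*Case 2. $\pi_3=-\mu<0$.* If $y_3\le-1$, then $R\ge E+\mu>0$. It remains to exclude an optimal solution with $y_3\ge2$.

In this case $s_3^\pm=0$, so $I_2$ is longer than $\frac12$. The solution with $y=(-1,0,1)$, $s=s^-$ and $t=(t_1^-,t_2^-+\frac12,\tau-\frac12)$ shows that $H_3(\tau-\frac12)\ge\beta+\mu$.

Put $J(x)=H_3(\tau-x)$ and $\eta=\tau+\frac12\in(0,\frac12)$. The function $J$ is convex with $J(0)=0$, so it is superadditive for $x\ge0$. We know that $J(\eta)\ge\beta$, and that $J(x)\ge2x(\beta+\mu)$ for $x\ge\frac12$.

For the supposed optimal solution, put $\omega=\tau-t_3$. Property 2 gives $\omega\le1$, and so $z\ge-2$. We claim that

$$E>(2\omega-1)\mu.\tag{14}$$

- If $\omega<\frac12$, this follows from (11).
- If $\omega\ge\frac12$ and $z\ge-1$, then $E\ge-\beta+2\omega(\beta+\mu)\ge2\omega\mu$.
- If $z=-2$, then $\omega-\eta\ge\frac12$ and $E\ge-2\beta+J(\eta)+J(\omega-\eta)\ge2(\omega-\eta)\mu$.

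Finally, consider the convex function

$$V(x)=\min\{H_1(t_1)+H_2(t_2)+\lambda s_3:\ t_1+t_2-\tau+s_3=x,\ s_3\ge0\}.$$

The choice $(t_1^-,t_2^-+\frac12)$ gives $V(\frac12)=0$, and (12) gives $V(1)\ge\mu$. Hence $V(x)\ge(2x-1)\mu$ for $x\ge1$. Our solution has $x=y_3-\omega\ge1$. By (14),

$$R\ge E-\mu y_3+V(y_3-\omega)>(y_3-2)\mu\ge0,$$

a contradiction. Hence $y_3\in\{0,1\}$ on $Y$. ⊗

**Proof of Theorem 4.1.** Let $M$ be a face of $\operatorname{conv}(Y)$ that meets $\{\varphi<\gamma\}$. By convexity, $\varphi<\gamma$ on the relative interior of $M$, which therefore has no integer point. By (A), it suffices to show that $M$ is thin.

*Case 1. The problem is flat.* One of the six variables in (6) has least cost throughout an interval of length one. Let $d$ be its direction; we may assume that $d=e_3$ or $d=r_3$. Allow this variable every real value at that cost. The resulting value function is constant along $d$. It is still at least $\gamma$ at integer points, since an integer shift returns the variable to the interval.

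Project along $d$, using $y\mapsto(y_1,y_2)$ or $y\mapsto(y_1+y_3,y_2+y_3)$ respectively. Both maps take $\mathbb Z^3$ onto $\mathbb Z^2$, and both take the other five directions to multiples of those in Proposition 4.2. Merge parallel variables and fix any missing variable at zero. The projected value function then has the form $\psi$ of that proposition.

The image of $M$ is an integral polyhedron on which $\psi\le\gamma$, strictly in its relative interior. By Proposition 4.2 it is not a doubled triangle. By (B) it is thin, and so is $M$.

*Case 2. The problem is not flat and $Y$ has no triple.* By Proposition 4.3, the only integer points of $M$ are its vertices. Apply (B) or (C).

*Case 3. The problem is not flat and $Y$ has a triple.* If the form supplied by Proposition 4.4 is not constant on $M$, then $M$ is thin. Otherwise $M$ has dimension at most two, and by (B) we need only exclude a doubled triangle.

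Each edge of such a triangle would be a triple. None can have direction $e_i$, because Proposition 4.4 would make its midpoint the midpoint of two points of $Y$ off the edge. So the three directions would be $e_1-e_2$, $e_2-e_3$ and $e_1-e_3$. Neither $y_1+y_2$ nor $y_3$ is constant on such a triangle, a contradiction. ⊗

## 5. Conclusion

Repeated rounding closes the gap of every three-node network loading problem with nonnegative flow costs. It does not do so for every four-node problem. On larger networks, finite termination can require using a constant fraction of the integer dimensions at once.

Our examples concern exact termination: they do not show that a large gap persists. They also use flow costs that depend on the commodity. On three nodes, we have not determined whether the rank has a bound independent of the data. Nor have we treated inequalities of the arc formulation that assign negative cost to a flow cycle.

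## Appendix A

**Proof of Proposition 2.1.** Let $\bar x$ be the average of $x^1,\dots,x^m$. Fix $\nu^1,\dots,\nu^p$, and let $x=\delta'x^0+\sum_j\alpha_jx^j$ be the assumed combination, with $\delta'\ge\delta$. The hull defined by these vectors contains $x$ and every $x^j$ with $j\ge1$. It therefore contains the convex combination

$$\frac1m\,x+\sum_{j=1}^m\frac{1-\alpha_j-\delta'/m}{m}\,x^j=\frac{\delta'}m\,x^0+\Big(1-\frac{\delta'}m\Big)\bar x.$$

Mixing with $\bar x$, we see that it contains $(\delta/m)x^0+(1-\delta/m)\bar x$. This point does not depend on the vectors $\nu^l$, so it survives one round. It has the same $y$-part as $x^0$, and the argument can be repeated with it in place of $x^0$. ⊗

**Proof of Proposition 4.2.** Suppose that $\psi<\gamma$ somewhere in the triangle. Let its vertices $a,b,c$ have minimizers $x^a,x^b,x^c$. The edge midpoints are integer, so $\psi=\gamma$ on the edges, and the average of any two of the minimizers is optimal at the corresponding midpoint. Hence each $g_j$ is affine on the interval $I_j$ spanned by $x_j^a,x_j^b,x_j^c$. By convexity, $\psi>\gamma$ outside the triangle.

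Let $\pi^c$ be an optimal multiplier at the midpoint of $[a,b]$, and define $\pi^a,\pi^b$ similarly. The vector $\pi^c$ is nonzero and orthogonal to $a-b$. Whenever $x_j^a\ne x_j^b$, the slope of $g_j$ on $I_j$ is $\pi^c\cdot d_j$.

Some index $j(c)$ must satisfy $x_j^a=x_j^b\ne x_j^c$. Otherwise we would have $0=\psi(c)-\psi(a)=\pi^c\cdot(c-a)$, forcing $\pi^c=0$. Put $\alpha_c=x^c_{j(c)}-x^a_{j(c)}$. Define $j(a),j(b),\alpha_a,\alpha_b$ in the same way. The three indices are distinct.

Suppose that $|\alpha_c|\ge1$. Move coordinate $j(c)$ of $x^c$ and of $x^a$ one unit toward each other. This gives two integer points whose costs total $2\gamma$. Both lie in the triangle, and their midpoint lies on $[a,c]$. So $d_{j(c)}$ is parallel to $c-a$. It is parallel to $c-b$ for the same reason, which is impossible. Thus $|\alpha_a|,|\alpha_b|,|\alpha_c|<1$.

Let $k$ be the fourth index. At least two of the other directions have determinant $\pm1$ with $d_k$, say $d_{j(a)}$ and $d_{j(b)}$. We have

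$$a-b=\alpha_ad_{j(a)}-\alpha_bd_{j(b)}+(x_k^a-x_k^b)d_k.$$

The determinant of $a-b$ with $d_k$ is an even integer of absolute value less than 2. So $d_k$ is parallel to $a-b$. Also $x_k^a\ne x_k^b$, since $\|a-b\|_\infty\ge2$. Hence $g_k$ has slope $\pi^c\cdot d_k=0$ on $I_k$.

The value $x_k^c$ differs from one of $x_k^a,x_k^b$, say $x_k^a$. Then $\pi^b$ is orthogonal to both $d_k$ and $a-c$. So $\pi^b=0$, a contradiction. ⊗
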